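# Spectrally Weighted Discrimination and the Exact Optimal Error for Unbalanced Gaussian Data With a Generic Mean Difference

Claude

*Autonomous unpublished manuscript*

Class weights are the usual remedy for unbalanced samples in high-dimensional, low sample-size (HDLSS) classification. We determine the best that any method can do for two Gaussian classes with a common unknown covariance, when the mean difference has a uniformly random direction. Both class sizes tend to infinity, in any ratio. The rescaled covariance spectrum is assumed to converge, and the dimension to be sufficiently large relative to the sample size. The optimal trade-off between the two within-class errors is then that of a univariate normal shift. We identify the shift exactly, in terms of the free Fisher information of the limiting spectrum of the Gram matrix. A linear rule with adaptive, observation-specific weights attains the whole trade-off without knowing the spectrum. For eigenvalues $j^{-a}$, $a>1/2$, and severe imbalance, the squared shift is proportional to the minority size times the majority size to the power $2a-1$. When $a<1$ and the dimension is large enough, weighted Distance Weighted Discrimination is no better than guessing at this signal level, whatever its class weights.

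KEY WORDS: Free Fisher information; Gram matrix; High dimensional, low sample-size data; Minimax error; Unbalanced data.

## 1. INTRODUCTION

Distance Weighted Discrimination (DWD; Marron, Todd, and Ahn 2007) was introduced as an alternative to the Support Vector Machine (SVM) for data whose dimension $d$ far exceeds the sample size. Qiao et al. (2010) adapted it to unbalanced samples through class weights (wDWD), and judged the result by several functions of the two within-class errors. Their weights are optimal in the sense that the population minimizer is the Bayes rule. With HDLSS data the Bayes rule is out of reach, and in their experiments the advantage of wDWD faded as the predictors became more correlated. This leaves a basic question. Given $n_+$ observations from one class, $n_-$ from the other, and correlated predictors, which pairs of errors can be achieved at all?

We answer this question for Gaussian classes with a common covariance $\Sigma$ and a mean difference $\delta$ in general position, under two growth conditions stated in Section 3. Put $N=n_++n_-$. The optimal errors are asymptotically those of testing $\mathrm N(0,1)$ against $\mathrm N(\Delta,1)$, where

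$$\Delta^2=\lim\ \frac{n_+n_-}{N}\,\|\delta\|^4\cdot\frac{1}{N\nu^2}\cdot\frac{4\pi^2}{3}\int p(x)^3\,dx. \tag{1}$$

Here $p$ is the limiting eigenvalue density of the $N\times N$ Gram matrix of the noise, after centering and division by a scale $N\nu$. The last factor is the free Fisher information of Voiculescu (1993).

The formula separates the roles of the two samples. The balance of the classes enters only through $n_+n_-/N$, which is close to the minority size under severe imbalance. The factors that involve $\Sigma$ depend on the total size $N$. Thus surplus majority observations can reduce the noise, although they say almost nothing about $\delta$.

Earlier HDLSS theory mostly concerns particular rules. Hall, Marron, and Neeman (2005), Qiao et al. (2010), and Egashira, Yata, and Aoshima (2021) gave conditions for consistency of DWD and its weighted versions. Aoshima and Yata (2014, 2019) obtained normal error formulas for distance-based rules, allowing a fixed number of large eigenvalues. Chang, Ahn, and Jung (2021) used a negative ridge parameter to remove such eigenvalues. Tsigler et al. (2025) bounded the performance of ridge classifiers for general spectra up to constants.

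The closest lower bound that we know is due to Minsker, Ndaoud, and Shen (2021). It concerns balanced classes and a least favorable direction of $\delta$, and has unspecified constants in the exponent. When $d$ is proportional to $N$, Dobriban and Wager (2018) found the limiting error of ridge discrimination for a random $\delta$, and Lolas (2020) optimized over eigenvalue shrinkage rules. Lyu, Zhou, and Zhong (2025) analyzed unbalanced SVM with spherical noise. Our lower bound covers all classifiers, has the exact constant, and permits unbounded imbalance and unbounded condition numbers.

The main difficulty is to show that nonlinear use of the Gram matrix gains nothing. Free Fisher information is known to govern matrix denoising under additive Gaussian noise, where spherical integrals apply (e.g., Pourkamali, Barbier, and Macris 2023). Our Gram matrix has no additive Gaussian part. We use instead that its score function commutes with it, and that its Fisher information per entry increases with the sample size. The latter is a finite-sample counterpart of a monotonicity studied by Shlyakhtenko and Tao (2022). Together these facts force the score of a new observation to be nearly linear.

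Section 2 sets out the problem and the proposed classifier. Section 3 gives the optimal error, a limitation of class weights, and examples. Section 4 concludes, and all proofs are in the Appendix.

## 2. SPECTRALLY WEIGHTED DISCRIMINATION

### 2.1 Formulation

We observe $n_\pm$ independent vectors $x_i$ from $\mathrm N_d(\mu_\pm,\Sigma)$, with labels $y_i=\pm1$. The matrix $\Sigma$ is positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Write

$$\delta=\mu_+-\mu_-,\qquad m=n_+n_-/N,\qquad \|\omega\|_\Sigma^2=\omega^\top\Sigma\omega .$$

A classifier may be nonlinear and randomized. Given the training data, let $e_\pm$ be its error probabilities for a new observation from class $\pm$. Qiao et al. (2010) consider the mean, the root mean square, and the maximum of $e_+$ and $e_-$, abbreviated MWGE, MSWGE, and MaxWGE. For a linear rule with direction $\omega$, the available pairs $(e_+,e_-)$ are determined by the separation $\delta^\top\omega/\|\omega\|_\Sigma$.

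### 2.2 Class Weighting Schemes

Call $\omega=\sum_i\alpha_iy_ix_i$ a *class-weighted margin direction* if the $\alpha_i$ sum to one within each class and

$$(\alpha_i-\alpha_j)\,(y_ix_i-y_jx_j)^\top\omega\le0\qquad\text{whenever } y_i=y_j. \tag{2}$$

For affinely independent data, wDWD, its adaptive version, and weighted SVM all have this form up to a positive factor, for any weights and tuning. This follows from the optimality conditions. The coefficient $\alpha_i$ is proportional to the class weight times a negative subgradient of a convex loss, which gives (2). The free intercept equalizes the two class totals.

### 2.3 An Adaptive Spectral Weighting Scheme

Let $r=\lceil\min(n_+,n_-)^{1/2}\rceil$ and $L=\lceil r^{1/2}\rceil$.

*Step 1.* Set aside $r$ observations from each class. From the rest, compute the difference of class means $\hat\delta$ and a matrix $V$ whose rows form a full set of orthonormal within-class contrasts. Thus $V^\top V$ is the pooled within-class sum of squares.

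*Step 2.* Order the eigenvalues of $VV^\top$. Let $c_2$ and $c_3$ be the averages of their second and third quarters. For $l=1,\dots,L$, put

$$\omega_l=\bigl(V^\top V-\{c_2+\mathrm i(c_3-c_2)(1+1/l)\}I\bigr)^{-1}\hat\delta .$$

*Step 3.* Using the observations set aside, apply Fisher's linear discriminant within the span of the real and imaginary parts of $\omega_1,\dots,\omega_L$. Cut at the midpoint of the two projected means.

We call this *spectrally weighted discrimination* (SWD). Its *level-$\alpha$ version* cuts instead at $\Phi^{-1}(1-\alpha)$ pooled standard deviations above the projected mean of class $-$.

The SWD direction is a combination of the training vectors with signed, observation-specific weights, and can be computed from their Gram matrix. The complex ridge parameters provide a basis for nonlinear eigenvalue shrinkage in the sense of Ledoit and Péché (2011).

## 3. THEORETICAL RESULTS

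All quantities may depend on $N$, and limits are taken as $N\to\infty$.

### 3.1 The Spectrum of the Gram Matrix

*Assumption 1.* For some scale $\nu=\nu_N>0$, the measures

$$\sigma_N=\frac1N\sum_{j=1}^d\frac{\lambda_j^2}{\nu^2+\lambda_j^2}\,\mathbf 1_{\lambda_j/\nu}$$

converge weakly on $[0,\infty)$ to a finite measure $\sigma$ with $\int(1+\ell^{-2})\,\sigma(d\ell)=\infty$. Here $\mathbf 1_\ell$ is a unit mass at $\ell$.

The divergence condition holds, for instance, if $\sigma$ has an atom at zero. It implies $d/N\to\infty$. No bound is placed on the largest eigenvalues.

Let $W_k$ be the Gram matrix of $k$ independent $\mathrm N_d(0,\Sigma)$ vectors. Put

$$\tau=\sum_j\frac{\lambda_j\nu^2}{\nu^2+\lambda_j^2},\qquad B_k=\frac{W_k-\tau I}{N\nu},\qquad \Psi_t(v)=v+\int\frac{\ell v+t}{v-t\ell}\,\sigma(d\ell).$$

**Proposition 1.** *Under Assumption 1, let $k/N\to t\in[1/2,2]$. The eigenvalue distribution of $B_k$ converges weakly, in probability, to a law with a density $p_t$. For $z$ in the upper half-plane $\mathbb C^+$, put $g_t(z)=\int p_t(x)(z-x)^{-1}dx$. Then $1/g_t(z)$ is the only solution in $\mathbb C^+$ of $\Psi_t(v)=z$. The functions $g_t$ and $p_t$ are bounded uniformly in $t$, and*

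$$J_t=\frac{4\pi^2}{3}\int p_t(x)^3\,dx$$

*is continuous at $t=1$.*

The equation is that of Marchenko and Pastur (1967), written in the free Lévy–Khintchine form of Bercovici and Voiculescu (1993). We omit the subscript when $t=1$.

### 3.2 The Optimal Error

*Assumption 2.* The following hold:

(i) $\min(n_+,n_-)\to\infty$;

(ii) $m\|\delta\|^4/(N\nu^2)\to\theta^2$ for some $\theta\in[0,\infty)$;

(iii) $\|\delta\|^2\operatorname{tr}\Sigma/d=o(\nu^2)$.

Condition (i) leaves $n_-/n_+$ unrestricted, and (ii) fixes the critical signal level. Condition (iii) is a high-dimension requirement. For $\Sigma=I$ and $\theta>0$ it reads $d\gg N^2/m$. Set $\Delta=\theta\sqrt J$, which is (1).

In the *generic orientation model*, the eigenvalues and $\|\delta\|$ are fixed. The eigenvectors of $\Sigma$ are Haar distributed, and $\delta$ has an independent, uniformly distributed direction. The means are $\mu_+=(n_-/N)\delta$ and $\mu_-=-(n_+/N)\delta$. Let $\bar e_\pm$ be the expectation of $e_\pm$ over these parameters and the training data.

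**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) In the generic orientation model, every sequence of classifiers satisfies*

$$\bar e_+\ge\Phi\{\Phi^{-1}(1-\bar e_-)-\Delta\}-o(1),$$

*even if it uses the eigenvalues and $\|\delta\|$.*

*(b) For every deterministic sequence of parameters with $\delta^\top\Sigma\delta=o(\nu^2)$, SWD satisfies*

$$\max(e_+,e_-)\le\Phi(-\Delta/2)+o_P(1).$$

*For each $\alpha\in(0,1)$, its level-$\alpha$ version has $e_-=\alpha+o_P(1)$ and*

$$e_+\le\Phi\{\Phi^{-1}(1-\alpha)-\Delta\}+o_P(1).$$

In the generic orientation model $E\,\delta^\top\Sigma\delta=\|\delta\|^2\operatorname{tr}\Sigma/d=o(\nu^2)$, so the two parts match. Since they describe the whole trade-off curve, they also cover unequal costs. The result has a minimax form as well.

**Corollary 3.** *Under Assumptions 1 and 2, let $\rho_N\to0$ with $\|\delta\|^2\operatorname{tr}\Sigma/d=o(\rho_N\nu^2)$. Consider all $(\mu_+,\mu_-,\Sigma)$ with the given eigenvalues and $\|\delta\|$, and with $\delta^\top\Sigma\delta\le\rho_N\nu^2$. Over this set, the minimax expected MWGE, MSWGE, and MaxWGE all converge to $\Phi(-\Delta/2)$. SWD attains each of these limits.*

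### 3.3 A Limitation of Class Weights

The sphericity condition of Qiao et al. (2010) is that $\epsilon_d=\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2$ tends to zero. Their sample size is fixed, so they have $N^2\epsilon_d\to0$. We keep this last condition and let $N$ grow.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, $\delta^\top\Sigma\delta=o(\nu^2)$, and $N^2\epsilon_d\to0$. Then, uniformly over all class-weighted margin directions,*

$$\frac{|\delta^\top\omega|}{\|\omega\|_\Sigma}=O_P\left\{\Bigl(\frac{m\|\delta\|^4}{\operatorname{tr}\Sigma^2}\Bigr)^{1/2}\right\}+o_P(1).$$

*If also $\operatorname{tr}\Sigma^2/(N\nu^2)\to\infty$, then $e_++e_-\to1$ in probability, uniformly over these directions and all intercepts.*

### 3.4 The Value of the Majority Class

*Flat spectra with spikes.* Set aside $o(N)$ leading eigenvalues, of any size, and let $T$ be the sum of squares of the rest. Suppose that the largest remaining square is $o(T/N)$. With $N\nu^2=T$ we get $\sigma=\mathbf 1_0$, the semicircle density, and $J=1$. Under Assumption 2,

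$$\Delta^2=\lim m\|\delta\|^4/T .$$

This is the type of error formula obtained by Aoshima and Yata (2014, 2019). Theorem 2 shows that it cannot be improved, and that it is attainable with $o(N)$ spikes. The number of spikes may far exceed the minority size.

*Power laws.* Let $\lambda_j=j^{-a}$ with $a>1/2$, and take $\nu=N^{-a}$. If $d/N\to\infty$, Riemann sums show that Assumption 1 holds with

$$\sigma(d\ell)=a^{-1}\ell^{1-1/a}(1+\ell^2)^{-1}d\ell .$$

Given (ii), condition (iii) holds when $d\ge N^{a+2}$, for example. Thus $J$ is a positive constant $J(a)$, and

$$\Delta^2=J(a)\lim\, n_+n_-N^{2a-2}\|\delta\|^4 . \tag{3}$$

For $a=2$, up to a translation, $\Psi_1(v)=v+(\pi/2)\sqrt{-v}$. Solving the quadratic gives $p(x)=(4x-\pi^2/4)^{1/2}/(4x^2)$ for $x\ge\pi^2/16$. A beta integral then gives $J(2)=32/\pi^4$.

When $n_+/n_-\to0$, the sample sizes enter (3) through $n_+n_-^{2a-1}$. Doubling the majority sample is therefore worth multiplying the minority sample by $2^{2a-1}$. Undersampling the majority to size $n_+$ makes $\theta=0$, and then no classifier beats guessing. This contrasts with the optimality of undersampling in the nonparametric models of Chatterji, Haque, and Hashimoto (2022).

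Finally, let $1/2<a<1$ and $N=o(d^{1-a})$. Then (iii) follows from (ii). Moreover $N^2\epsilon_d\to0$, and $\operatorname{tr}\Sigma^2/(N\nu^2)$ is of order $N^{2a-1}$. In the generic orientation model, the MWGE of wDWD therefore tends to $1/2$ for every choice of class weights. The MWGE of SWD tends to $\Phi(-\Delta/2)$, which is arbitrarily small when $\theta$ is large.

## 4. CONCLUSION

For Gaussian HDLSS data with a common covariance and a generic mean difference, we have found the exact optimal trade-off between the within-class errors, at every degree of imbalance. One adaptive linear rule attains it. When $N^2\epsilon_d\to0$, class weights cannot exploit the correlation among predictors, and the resulting loss can be total.

The results are asymptotic, and we report no rates or simulations. We have not treated a minority sample of bounded size, unequal covariances, non-Gaussian noise, or a mean difference concentrated on the leading eigenvectors.

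## APPENDIX

By rescaling, take $\nu=1$. Constants $C$ and $c$ do not depend on $N$. We work in the eigenbasis of $\Sigma$ and write $W_k=X\Sigma X^\top$ and $\Gamma=X\Sigma^2X^\top$, where $X$ is a $k\times d$ standard Gaussian matrix. Throughout, $N/2\le k\le 2N$.

### Proof of Proposition 1

Put $I_t(v)=\int t(1+\ell^2)|v-t\ell|^{-2}\sigma(d\ell)$. Then $\operatorname{Im}\Psi_t(v)=\{1-I_t(v)\}\operatorname{Im}v$, so any solution of $\Psi_t(v)=z\in\mathbb C^+$ has $I_t(v)<1$. For two solutions,

$$0=(v_1-v_2)\Bigl\{1-\int\frac{t(1+\ell^2)}{(v_1-t\ell)(v_2-t\ell)}\,\sigma(d\ell)\Bigr\}.$$

The Cauchy–Schwarz inequality gives $v_1=v_2$.

*Convergence.* Suppose first that the $\lambda_j$ are bounded, so that $\sum\lambda_j^2=O(N)$. Let $R=(z-B_k)^{-1}$ and $G=E\operatorname{tr}R/k$, and let $\xi_j$ be the columns of $X$. Since $E\operatorname{tr}B_k^2=O(k)$, the spectra are tight and $|\operatorname{Im}G|\ge c$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}R)=O(N)$. Gaussian integration by parts gives

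$$E\,\xi_j^\top R\xi_j=kG+\frac{\lambda_j}{N}E\bigl(\operatorname{tr}R\cdot\xi_j^\top R\xi_j+\xi_j^\top R^2\xi_j\bigr).$$

Hence

$$E\,\xi_j^\top R\xi_j=\frac{kG}{1-\lambda_jkG/N}+O(\lambda_j\sqrt N).$$

Substituting into $zG-1=E\operatorname{tr}(B_kR)/k$ yields $z=\Psi_t(1/G)+o(1)$. Uniqueness of the solution now gives convergence.

In general, delete the eigenvalues above a large continuity point $K$ of $\sigma$. This changes $W_k$ by a matrix of rank at most $2N\sigma_N((K,\infty))$, and changes $\tau$ by at most the same number. The effect on the limiting spectral distribution vanishes as $K\to\infty$, and the equation passes to the limit.

*Boundedness.* At $v=1/g_t(z)$,

$$1>I_t(v)\ge\int t(1+\ell^2)(|v|+t\ell)^{-2}\sigma(d\ell).$$

By Assumption 1 the right side diverges as $|v|\to0$. So $|g_t|\le C$, and the limit law has a bounded density.

*Continuity.* For almost every $x$ with $p(x)>0$, the point $v=1/g(x+\mathrm i0)$ lies in $\mathbb C^+$ and solves $\Psi_1(v)=x$. By Hurwitz's theorem, as $t\to1$ there are $v_t\to v$ with $\Psi_t(v_t)=x$. The open mapping theorem and uniqueness identify $v_t$ with $1/g_t(x+\mathrm i0)$. Thus, along any sequence $t\to1$, we have $p_t\to p$ almost everywhere on $\{p>0\}$. Scheffé's lemma gives convergence in $L^1$, and boundedness gives convergence in $L^3$. ∎

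We record three identities. Write $g_t(x+\mathrm i0)=H_t(x)-\mathrm i\pi p_t(x)$. Since $p_t\in L^1\cap L^\infty$, the functions $g_t^2$ and $g_t^3$ lie in the Hardy space $H^1(\mathbb C^+)$. Their boundary integrals therefore vanish, and $g_t^2$ is the Cauchy transform of $2H_tp_t$. It follows that

$$\int H_tp_t=0,\qquad g_t(z)^2=2\int\frac{H_t(x)p_t(x)}{z-x}dx,\qquad J_t=4\int H_t^2p_t=\int|g_t|^2p_t. \tag{A.1}$$

### Four Lemmas

**Lemma A.1.** *(i) If $q=\sum\kappa_i\xi_i^2$, with independent standard normal $\xi_i$ and $0\le\kappa_i\le1$, then $Eq^{-j}\le C_j(Eq)^{-j}$ whenever $Eq\ge4j$.*

*(ii) For $0\preceq D\preceq I$ and any number $k$ of rows, with probability at least $1-2e^{-x}$,*

$$\|XDX^\top-(\operatorname{tr}D)I\|\le C(\|D\|_F\sqrt{k+x}+k+x).$$

*(iii) There is an absolute constant $C_0$ such that $E\|(XDX^\top)^{-1}\|^j\le C_j(\operatorname{tr}D)^{-j}$ whenever $\operatorname{tr}D\ge C_0k$ and $\operatorname{tr}D$ is large.*

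*Proof.* For (i), concavity of the logarithm gives $Ee^{-xq}\le(1+2x)^{-Eq/2}$. Integrate this against $x^{j-1}$. Part (ii) is Bernstein's inequality with a net of the unit sphere (Vershynin 2018, chaps. 2 and 4).

By (ii), the norm in (iii) is at most $2/\operatorname{tr}D$ outside an event of probability $2e^{-c\operatorname{tr}D}$. On that event, bound the norm by the trace. Given the other rows, each diagonal entry of the inverse is $1/q$, with $q$ as in (i) and $Eq\ge\operatorname{tr}D-k$. Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2.** *For fixed $z\in\mathbb C^+$, the matrix $R_z=(\tau+Nz-W_k)^{-1}$ satisfies $E\|\Gamma^{1/2}R_z\|^2\le C_z/N$.*

*Proof.* Choose a constant $K$ so that at most $k/C_0$ eigenvalues exceed $K$. Use subscript 1 for those eigenvalues and 2 for the others, so that $W_k=W_{(1)}+W_{(2)}$ and $\Gamma=\Gamma_{(1)}+\Gamma_{(2)}$.

Assumption 1 gives $\operatorname{tr}\Sigma_{(2)}^2=O(N)$ and $\tau-\operatorname{tr}\Sigma_{(2)}=O(N)$. By Lemma A.1(ii), both $\|W_{(2)}-\tau I\|$ and $\|\Gamma_{(2)}\|$ are $O(N)$ in every moment. Since $\|R_z\|\le C/N$ and

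$$W_{(1)}R_z=-I+\{Nz-(W_{(2)}-\tau I)\}R_z,$$

all moments of $\|W_{(1)}R_z\|$ are bounded. Finally, $\Gamma_{(1)}\preceq\|(X_{(1)}^\top X_{(1)})^{-1}\|\,W_{(1)}^2$. Lemma A.1(iii), applied to $X_{(1)}^\top$, completes the proof. ∎

Now add a new noise vector $\varepsilon=\Sigma^{1/2}\xi$, and fix $\delta$. Put

$$w=X\Sigma\xi,\qquad w_0=\xi^\top\Sigma\xi,\qquad \gamma=\delta^\top\varepsilon .$$

Thus $W_{k+1}$ is $W_k$ bordered by $(w,w_0)$.

**Lemma A.3.** *There are a matrix $A=A(X)\succ0$ with $E\|A^{-1}\|^2\le C/N^2$, and random variables $\zeta\in\mathbb R^k$ and $\zeta_0\in\mathbb R$, with the following properties. Conditionally on $X$, for smooth bounded $f(w,w_0,\gamma)$ with bounded derivatives,*

$$E\nabla_wf=E(f\zeta),\qquad E\,\partial_{w_0}f=E(f\zeta_0), \tag{A.2}$$

$$E\zeta\zeta^\top\preceq CA^{-1},\qquad E\zeta_0^2\le C/N. \tag{A.3}$$

*Also, conditionally on $X$, any orthogonal projection $P=P(X)$ satisfies*

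$$E|w^\top P\zeta-\operatorname{tr}P|\le C\{\|A^{-1}\|\operatorname{tr}(P\Gamma)\}^{1/2}. \tag{A.4}$$

*The constants do not depend on $\delta$.*

*Proof.* By Assumption 1 we can fix $\kappa>0$ such that $D=\operatorname{diag}\{\min(\lambda_j,\kappa)\}$ has $\operatorname{tr}D^2\ge10C_0\kappa^2N$ for large $N$. We may take $C_0\ge1$. Let $Q_0$ project onto the orthogonal complement of $D\Sigma^{-1/2}\delta$. Define

$$F=\Sigma^{-1}D,\quad Y=XDQ_0,\quad A=YY^\top,\quad Y^+=Y^\top A^{-1},\quad Q=Q_0-Y^+Y,\quad q=\|QD\xi\|^2 .$$

Lemma A.1(iii) gives the bound on $A^{-1}$. Note that $\|F\|\le1$, and that $Q$ is a projection of corank at most $k+1$. Hence $E(q\mid X)$ is of order $N$, and $E(q^{-j}\mid X)\le C_jN^{-j}$.

Consider the following vector fields in $\xi$:

$$U_0=\frac{FQD\xi}{2q},\qquad U_a=FY^+a-2(\xi^\top DY^+a)\,U_0\qquad(a\in\mathbb R^k).$$

The derivative of $(w,w_0,\gamma)$ is $(0,1,0)$ along $U_0$, and $(a,0,0)$ along $U_a$. Apply the Gaussian identity

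$$E(U^\top\nabla f)=E\{f\,(\xi^\top U-\operatorname{div}U)\}.$$

The negative moments of $q$ justify it, by a cutoff near $q=0$. With $M_0=FQD$, we obtain (A.2) for

$$\zeta_0=\frac{\xi^\top M_0\xi-\operatorname{tr}M_0}{2q}+\frac{\xi^\top DQD\,M_0\xi}{q^2},$$

$$\zeta=\zeta_{(1)}+\zeta_{(2)},\qquad \zeta_{(1)}=(Y^+)^\top F\xi,\qquad \zeta_{(2)}=2(Y^+)^\top D(U_0-\zeta_0\xi).$$

We have $\|M_0\|_F^2\le CN$, and the second term of $\zeta_0$ is at most $\kappa/q$ in size. Therefore $E\zeta_0^4\le C/N^2$. Also $\|U_0\|\le q^{-1/2}$ and $(Y^+)^\top Y^+=A^{-1}$. Hence

$$E\zeta_{(1)}\zeta_{(1)}^\top\preceq A^{-1},\qquad E\zeta_{(2)}\zeta_{(2)}^\top\preceq CA^{-1}/N,$$

which proves (A.3).

Since $X\Sigma FY^+=I$, the quadratic form $w^\top P\zeta_{(1)}$ has mean $\operatorname{tr}P$. Its variance is at most $2\|A^{-1}\|\operatorname{tr}(P\Gamma)$. Cauchy–Schwarz bounds the contribution of $\zeta_{(2)}$, and (A.4) follows. ∎

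By (A.2) and exchangeability, each $W_k$ has a square-integrable *score* $S_k$. This is the unique symmetric matrix function of $W_k$ such that, for all symmetric $\Xi$ and smooth compactly supported $f$,

$$E\,\frac{d}{dx}f(W_k+x\Xi)\Big|_{x=0}=E\{f(W_k)\operatorname{tr}(S_k\Xi)\}.$$

Partition $S_{k+1}$ as

$$S_{k+1}=\begin{pmatrix}S^\circ&s/2\\ s^\top/2&s_0\end{pmatrix},\qquad s=E(\zeta\mid W_{k+1}),\quad s_0=E(\zeta_0\mid W_{k+1}).$$

We use three consequences of the definition.

1. Taking $f$ to depend on $W_k$ only, after a cutoff, gives $S_k=E(S^\circ\mid W_k)$.
2. The law of $W_{k+1}$ is invariant under orthogonal conjugation. By uniqueness of the score, $s$ is spherically distributed.
3. $S_k$ commutes with $W_k$. Indeed, for antisymmetric $\Omega$, the field $W\mapsto\Omega W-W\Omega$ has zero divergence and preserves the law. So $\operatorname{tr}\{S_k(\Omega W_k-W_k\Omega)\}=0$ almost surely.

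The next lemma is the main step. By (A.3), $E\|s\|^2\le C$.

**Lemma A.4.** *For $\eta\in(0,1/2)$ there are integers $k=k_N\in[N,(1+\eta)N]$ such that, along any subsequence on which $k/N\to t$,*

$$E\bigl(\|s\|-t\sqrt{J_t}\bigr)_+\to0 .$$

*Proof. Step 1: choice of $k$.* Let $a_k=E(S_k)_{12}^2$ and $b_k=E(S_k)_{11}^2$. By the first consequence above, both are nondecreasing in $k$. By (A.3), both are at most $C/N$. Some $k$ in the stated range therefore has both increments at most $C/(\eta N^2)$. For this $k$, the matrix $T=S^\circ-S_k$ satisfies

$$E\|T\|_F^2=k(k-1)(a_{k+1}-a_k)+k(b_{k+1}-b_k)\le C/\eta. \tag{A.5}$$

The score commutes with the Gram matrix at sizes $k$ and $k+1$. The upper left block of the latter relation gives

$$TW_k-W_kT=\tfrac12(ws^\top-sw^\top). \tag{A.6}$$

*Step 2: the spectral distribution of $w$.* Let $x_i$ be the eigenvalues of $B_k$, and let $w_i$ and $s_i$ denote coordinates in its eigenbasis. Put $\beta_N=N^{-2}\sum_iw_i^2\mathbf 1_{x_i}$, and let $G_0(z)$ be the last diagonal entry of $(z-B_{k+1})^{-1}$. The Schur complement formula gives

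$$\int\frac{\operatorname{Im}z}{|z-x|^2}\,\beta_N(dx)=\operatorname{Im}\frac1{G_0(z)}-\operatorname{Im}z .$$

The eigenvectors of $B_{k+1}$ are Haar distributed and independent of its eigenvalues. So $G_0(z)\to g_t(z)$ in probability.

By uniqueness of the Poisson representation, $\beta_N$ converges vaguely, in probability, to the measure $\beta$ representing $\operatorname{Im}(1/g_t)-\operatorname{Im}z$. The absolutely continuous part of $\beta$ has density $p_t/|g_t|^2$. For a bounded open interval $b$, write $p_t(b)=\int_bp_t$. Boundedness of $g_t$ and Cauchy–Schwarz give

$$\beta_N(b)\ge\beta(b)-o_P(1),\qquad \beta(b)\ge c\,p_t(b),\qquad p_t(b)^2\le\beta(b)\int_b|g_t|^2p_t. \tag{A.7}$$

*Step 3: spectral blocks.* Divide $(-K,K)$ into open intervals of length $h$. Call an interval $b$ *good* if $p_t(b)\ge h^{3/2}$. Let $P_b$ be the corresponding spectral projection of $B_k$, and put $P_*=I-\sum_{b\text{ good}}P_b$.

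The limit in probability of $\operatorname{tr}P_*/k$ is at most $\chi=p_t(\{|x|>K\})+2K\sqrt h$. By (A.3) and conditional Jensen,

$$E\|P_*s\|^2\le CE(\operatorname{tr}P_*\,\|A^{-1}\|)\le C\chi+o(1). \tag{A.8}$$

For good $b$, split $P_bs$ into a part $s_b^\parallel$ parallel to $P_bw$ and an orthogonal part $s_b^\perp$. Lemma A.2 gives $E\operatorname{tr}(P_b\Gamma)=O(N^2)$. Then (A.4) and conditional Jensen give $w^\top P_bs=\operatorname{tr}P_b+O_P(\sqrt N)$. Using (A.7) and (A.1),

$$\sum_{b\text{ good}}\|s_b^\parallel\|^2=\sum_{b\text{ good}}\frac{(w^\top P_bs)^2}{N^2\beta_N(b)}\le t^2J_t+o_P(1). \tag{A.9}$$

Within a block, the eigenvalues of $W_k$ differ by at most $hN$. So (A.6) yields

$$2\|P_bw\|^2\|s_b^\perp\|^2=\sum_{x_i,x_j\in b}(w_is_j-s_iw_j)^2\le4h^2N^2\|P_bTP_b\|_F^2 .$$

With probability tending to one, $\|P_bw\|^2\ge cN^2h^{3/2}$ for all good $b$. On that event,

$$\sum_{b\text{ good}}\|s_b^\perp\|^2\le C\sqrt h\,\|T\|_F^2. \tag{A.10}$$

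Combine (A.5) and (A.8)–(A.10), using $E\|s\|^2\le C$ for uniform integrability. This gives

$$\limsup E\bigl(\|s\|-t\sqrt{J_t}\bigr)_+\le C\sqrt\chi+Ch^{1/4}\eta^{-1/2},$$

with $C$ independent of $K$ and $h$. Let $h\to0$, and then $K\to\infty$. ∎

### Proof of Theorem 2(a)

*Reduction to a location problem.* The model is invariant under a common orthogonal transformation of all observations. Averaging over that group preserves $\bar e_\pm$. We may therefore assume that the probability of declaring class $+$ is a function of the Gram matrix of the training and test points.

Let $u_i=1\{y_i=+1\}-n_+/N$, so that $\|u\|^2=m$. The training matrix is $Z=X\Sigma^{1/2}+u\delta^\top$, with $k=N$ rows. The test point is $x=\lambda\delta+\varepsilon$, where the scalar $\lambda$ equals $n_-/N$ for class $+$ and $-n_+/N$ for class $-$. With $b=X\Sigma^{1/2}\delta$,

$$ZZ^\top=W_N+ub^\top+bu^\top+\|\delta\|^2uu^\top,$$

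$$Zx=w+\lambda\|\delta\|^2u+(\gamma u+\lambda b),\qquad \|x\|^2=w_0+(2\lambda\gamma+\lambda^2\|\delta\|^2).$$

Condition on $(X,\delta)$, and shrink the two terms in parentheses linearly to zero. These terms are functions of $\gamma$ alone. By (A.2), the law of $(Zx,\|x\|^2)$ changes in total variation by at most

$$E\bigl|(\gamma u+\lambda b)^\top\zeta+(2\lambda\gamma+\lambda^2\|\delta\|^2)\zeta_0\bigr| .$$

Now use (A.3), $E\gamma^2=\delta^\top\Sigma\delta$, $E\|b\|^2=N\delta^\top\Sigma\delta$, and $m\le N$. After averaging over $X$, the bound is at most

$$C(\delta^\top\Sigma\delta)^{1/2}+C\|\delta\|^2/\sqrt N .$$

Its expectation over $\delta$ tends to zero by Assumption 2, because $\|\delta\|^2/\sqrt N=O(m^{-1/2})$.

Since $\delta$ has a uniform direction, the law of $b$ given $(X,\xi)$ depends only on $W_N$. So $b$ can be averaged out. We may also append independent noise rows, padding $u$ with zeros, to reach the size $k$ of Lemma A.4. Thus there is a Borel function $f$ with values in $[0,1]$ such that

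$$\psi(\lambda)=Ef(W_k,\,w+\lambda\|\delta\|^2u,\,w_0)$$

satisfies $\psi(-n_+/N)=\bar e_-+o(1)$ and $\psi(n_-/N)=1-\bar e_++o(1)$.

*A differential inequality.* Pass to a subsequence on which $\bar e_\pm\to\alpha_\pm$ and $k/N\to t$. Put $\Lambda=\|\delta\|^2u^\top s$. By the definition of the score, $\psi$ is absolutely continuous, and

$$\psi'(\lambda)=E\{f(W_k,w+\lambda\|\delta\|^2u,w_0)\,\Lambda\}\le x\psi(\lambda)+E(\Lambda-x)_+$$

for every real $x$. The integrated form of the equality holds first for smooth $f$, and extends to bounded Borel $f$ as an identity of finite measures.

By spherical symmetry, $\Lambda$ has the law of $\|\delta\|^2\sqrt m\,\|s\|\,U$. Here $U$ is one coordinate of an independent uniform unit vector in $\mathbb R^k$. The map $a\mapsto E(aU-x)_+$ is convex and even, hence nondecreasing for $a\ge0$. Also $\|\delta\|^2\sqrt{m/k}\to\theta/\sqrt t$, and $\sqrt k\,U$ converges to a standard normal variable $Z_0$ in Wasserstein distance. Lemma A.4 therefore gives, uniformly in $x$,

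$$E(\Lambda-x)_+\le E(\Delta_tZ_0-x)_++o(1),\qquad \Delta_t=\theta\sqrt{tJ_t}.$$

Choose $x=\Delta_t\Phi^{-1}(1-\psi)$. Wherever $0<\psi<1$, we obtain

$$\psi'\le\Delta_t\,\Phi'\{\Phi^{-1}(\psi)\}+o(1).$$

So $\Phi^{-1}(\psi)$ increases at rate at most $\Delta_t+o(1)$ while $\psi$ lies in any fixed compact subset of $(0,1)$. The two values of $\lambda$ differ by one, and hence

$$1-\alpha_+\le\Phi\{\Phi^{-1}(\alpha_-)+\Delta_t\}.$$

Let $\eta\to0$. By Proposition 1, $\Delta_t\to\Delta$. Every subsequence has a further subsequence of this kind, which proves (a). ∎

### Proof of Theorem 2(b)

Let $\hat\Delta$ be the largest separation $\delta^\top\omega/\|\omega\|_\Sigma$ in the span used in Step 3. We first show that $\hat\Delta\ge\Delta-o_P(1)$, for which we may assume $\theta>0$.

The matrix $V$ has $k=N-2r-2$ independent $\mathrm N_d(0,\Sigma)$ rows, and $k/N\to1$. Independently of $V$, we have $\hat\delta=\delta+\varepsilon/\sqrt{\tilde m}$, with $\varepsilon\sim\mathrm N_d(0,\Sigma)$ and $\tilde m/m\to1$.

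Take $W_k=VV^\top$, and set $M_z=I+V^\top R_zV$. This is a nonzero complex multiple of $\{V^\top V-(\tau+Nz)I\}^{-1}$. By Proposition 1, the ridge parameters of Step 2 are $\tau+N\hat z_l$, where each $\hat z_l$ converges in probability to a constant $z_l$. The $z_l$ are distinct and accumulate in $\mathbb C^+$.

Fix finitely many complex numbers $a_l$, and put

$$h(x)=\operatorname{Re}\sum_l\frac{a_l}{z_l-x},\qquad M=\operatorname{Re}\sum_la_l\,g(z_l)^2M_{z_l}.$$

Define $\hat M$ in the same way, with $M_{\hat z_l}$ in place of $M_{z_l}$. For large $N$, the direction $\hat M\hat\delta$ lies in the span used by SWD.

*The noise.* Let $\tilde\varepsilon$ be an independent copy of $\varepsilon$. Border $W_k$ by these two vectors, indexed 1 and 2, and let $G=(z-B_{k+2})^{-1}$. The Schur complement formula gives

$$\frac{\varepsilon^\top M_z\tilde\varepsilon}{N}=\frac{G_{12}}{G_{11}G_{22}-G_{12}^2}.$$

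Since the eigenvectors are Haar distributed, $G_{11}$ and $G_{22}$ converge in probability to $g(z)$, and $G_{12}=O_P(N^{-1/2})$. Hence

$$\varepsilon^\top M\tilde\varepsilon/\sqrt N=\sqrt N\,h(B_{k+2})_{12}+o_P(1).$$

Condition on the eigenvalues and on the first row of the eigenvector matrix. The second row is then uniform on a sphere, so the right side converges in law to $\mathrm N(0,v_h)$, where

$$v_h=\int h^2p-\Bigl(\int hp\Bigr)^2 .$$

Given $(V,\varepsilon)$, the left side is normal with variance $\|M\varepsilon\|_\Sigma^2/N$. Comparing characteristic functions shows that this variance converges in probability to $v_h$.

The same holds for $\hat M$. Indeed,

$$M_{\hat z}-M_z=N(z-\hat z)V^\top R_{\hat z}R_zV .$$

Lemma A.2 and the resolvent identity show that $\|\Sigma^{1/2}V^\top R_z\|$ and $\|\Sigma^{1/2}V^\top R_{\hat z}\|$ are $O_P(N^{-1/2})$. The difference has rank at most $N$. So $\|\Sigma^{1/2}(\hat M-M)\Sigma^{1/2}\|_F=o_P(\sqrt N)$, and hence $\|(\hat M-M)\varepsilon\|_\Sigma=o_P(\sqrt N)$.

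*The signal.* Since $\delta^\top\Sigma\delta\to0$, we have $\|V\delta\|^2=o_P(N)$. The same norm bounds give $\|\hat M\delta\|_\Sigma=o_P(1)$, and hence $\delta^\top\hat M\varepsilon=o_P(1)$. By $\|R_{\hat z}\|=O_P(1/N)$ and (A.1),

$$\delta^\top\hat M\delta=2\|\delta\|^2\int hHp+o_P(1).$$

Also $\|\delta\|^2\sim\theta\sqrt{N/m}$, which is bounded away from zero. If $v_h>0$, the separation of $\hat M\hat\delta$ therefore converges in probability to

$$2\theta\,v_h^{-1/2}\int hHp. \tag{A.11}$$

The functions $h$ are dense in real $L^2(p)$. To see this, let $h_0$ be orthogonal to all of them. The Cauchy transform of $h_0p$ vanishes at every $z_l$, hence identically, so $h_0p=0$. Now let $h\to2H$. By (A.1), the quantity (A.11) tends to $\theta\sqrt J=\Delta$. Thus $\hat\Delta\ge\Delta-o_P(1)$.

*The last step.* Condition on the data used in Steps 1 and 2, and choose coordinates on the span in which the covariance is the identity. The dimension is at most $2L=o(r)$. So the held-out means and covariance have errors $o_P(1)$, in Euclidean and operator norm respectively.

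Fisher's direction therefore has separation $\hat\Delta\{1+o_P(1)\}+o_P(1)$. The standardized projected means are estimated to within $o_P(1)$, and the standard deviation to within a factor $1+o_P(1)$. Both statements in (b) follow. ∎

### Proof of Corollary 3

By Markov's inequality, the generic orientation model gives the stated parameter set probability tending to one. Each criterion is at least $(e_++e_-)/2$. On the curve in Theorem 2(a), the minimum of this mean is $\Phi(-\Delta/2)$, which gives the lower bound.

Each criterion is also at most $\max(e_+,e_-)$. Theorem 2(b) holds along every sequence in the parameter set, hence uniformly over it, which gives the upper bound. ∎

### Proof of Theorem 4

Here $\hat\delta$ and $V$ are computed from all the data, and they are independent. A class-weighted margin direction has the form $\omega=\hat\delta+V^\top\beta$. Summing (2) over pairs within each class gives $(V^\top\beta)^\top\omega\le0$. That is,

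$$\beta^\top VV^\top\beta\le-\beta^\top V\hat\delta .$$

Since $N^2\epsilon_d\to0$,

$$E\|VV^\top-(\operatorname{tr}\Sigma)I\|_F^2\le N^2\operatorname{tr}\Sigma^2=o\{(\operatorname{tr}\Sigma)^2\}.$$

So with probability tending to one, simultaneously for all such directions,

$$\|\beta\|\le2\|V\hat\delta\|/\operatorname{tr}\Sigma=O_P\bigl(\sqrt N\,\|\hat\delta\|_\Sigma/\operatorname{tr}\Sigma\bigr).$$

We also have $\|\Sigma^{1/2}V^\top\|_F^2=O_P(N\operatorname{tr}\Sigma^2)$ and $\|V\delta\|^2=O_P(N\delta^\top\Sigma\delta)$. Assumption 1 gives $\operatorname{tr}\Sigma^2\ge cN$, so $\delta^\top\Sigma\delta=o(\operatorname{tr}\Sigma^2)$. It follows that both $\|V^\top\beta\|_\Sigma$ and $|\delta^\top V^\top\beta|$ are

$$O_P(N\sqrt{\epsilon_d})\,\|\hat\delta\|_\Sigma=o_P(\|\hat\delta\|_\Sigma).$$

It remains to bound the separation of $\hat\delta$. Its numerator is $\|\delta\|^2+O_P\{(\delta^\top\Sigma\delta/m)^{1/2}\}$. A nonnegative quadratic form $q$ in a centered Gaussian vector satisfies $Ee^{-xq}\le(1+2xEq)^{-1/2}$. With Anderson's inequality, this gives

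$$1/\|\hat\delta\|_\Sigma=O_P\{(m/\operatorname{tr}\Sigma^2)^{1/2}\},$$

and the first claim follows.

The second claim follows from Assumption 2(ii) and the bound $|1-e_+-e_-|\le|\delta^\top\omega|/\|\omega\|_\Sigma$, which holds for every intercept. ∎
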